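# Limits of Bandit Samplers with Fixed Reward Rules for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit samplers choose $k$ of a vertex's $n$ neighbors by running EXP3 or EXP3.M on a reward derived from the sampling variance. Liu et al. (2020) bound a norm-based form of this variance over $T$ steps by three times the optimum plus $O(\sqrt T)$. We determine how far retuning or redesigning the reward can improve this guarantee. We allow any reward that is a function, fixed before training, of the step and of the sampled neighbor's weighted norm and probability. It must be nonnegative, vanish at norm zero, and not increase with the probability. For $n\ge 8k$, every such sampler has worst-case regret $\Omega(T^{3/4})$, however it adapts its exploration rate. None therefore attains the $\tilde O(T^{2/3})$ rate of other methods. After retuning, EXP3.M with the original reward matches our lower bound up to an absolute constant, in $n$, $k$, $T$ and every approximation factor between $1$ and $3$. With the original parameters, its exact factor is $5/(3+2k/n)$. If cross terms are included, with equal weights and nonnegative embeddings, its best factor valid for all $n$ and $k$ is $8/3$. Finally, a data-dependent step size restores the rate $\tilde O(T^{2/3})$.

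## 1 Introduction

A graph neural network (GNN) computes the embedding of a vertex from a weighted sum over its neighbors. On large graphs this sum is estimated from a few sampled neighbors. The best sampling probabilities depend on embeddings that change during training and are seen only when sampled.

Liu et al. [1] treat the choice of probabilities as an adversarial bandit problem. They reward a neighbor by the negative derivative of the variance and prove that the cumulative variance is at most
$$3\cdot\text{optimum}+10\sqrt{Tn^4\ln(n/k)/k^3}.\tag{1}$$

Methods based on regularized leaders attain factor $1$ with additive term $\tilde O(T^{2/3})$ for the same type of objective [5, 6]. Upper bounds alone do not show whether the difference comes from the analysis, the tuning, the reward, or the multiplicative update. The reward is a natural suspect, since it grows sharply for rarely sampled neighbors [8].

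**Present work.** We show that reshaping the reward within a broad class cannot close the gap. Small rewards make the sampler slow to leave the uniform distribution. Large rewards make the total weight grow so fast that a rarely active neighbor loses its share between two observations. An adversary who knows the reward rule can exploit one of these effects.

Our contributions are as follows.

**(1)** For $n\ge8k$, we prove a lower bound for all reward rules fixed in advance that are nonnegative, vanish at norm zero, and do not increase with the probability. The retuned multiple-play sampler of [1] matches it. In the setting of (1), the best additive term in this class for factor $1+\varepsilon$, with $0\le\varepsilon\le2$, is
$$\Theta\Big(\min\Big\{\frac{nT}{k},\ \frac{n^{3/2}T^{3/4}}{k^{5/4}},\ \frac{n^3}{k^2\varepsilon^3}\Big\}\Big).\tag{2}$$

**(2)** For that sampler with its original parameters, we find the sharp replacements for the factor $3$. They are $5/(3+2k/n)$ for the norm-based objective, and $8/3$ uniformly in $n,k$ for the exact effective variance with equal weights and nonnegative embeddings.

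**(3)** We show that dividing the step size by the squared normalizer of the weights gives regret $\tilde O(T^{2/3})$. The lower bound therefore needs its assumption that the rule is fixed in advance.

## 2 Problem Setting

Fix a vertex with neighbors $1,\dots,n$ and a sample size $1\le k<n$. Write $s=k/n$ and $\langle x\rangle=\frac1n\sum_jx_j$. Products and quotients of vectors are coordinatewise.

At step $t$, neighbor $j$ has an embedding with $\|h_j(t)\|\le1$ and a weight $\alpha_j(t)\ge0$, where $\sum_j\alpha_j(t)=1$. A sampler chooses a positive vector $u=u(t)$ with $\langle u\rangle=1$ and draws a set $S_t$ in one of the two ways used in [1].

- **GNN-BS** makes $k$ independent draws with probabilities $u_j/n$.
- **GNN-BS.M** requires $u_j\le1/s$ and uses DepRound [10] to draw a $k$-subset with $\Pr(j\in S_t)=su_j$.

The objectives analyzed in [1] are multiples of
$$F_t(u)=\langle a(t)/u\rangle .$$

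| Weights | Sampler | $a_j(t)$ | Objective | $d$ |
|---|---|---|---|---|
| $\alpha_j=1/n$ | GNN-BS | $\Vert h_j\Vert^2$ | $F_t/k$ | $n$ |
| $\alpha_j=1/n$ | GNN-BS.M | $\Vert h_j\Vert^2$ | $nF_t/k$ | $n$ |
| arbitrary | GNN-BS | $\alpha_j^2\Vert h_j\Vert^2$ | $n^2F_t/k$ | $1$ |
| arbitrary | GNN-BS.M | $\alpha_j\Vert h_j\Vert^2$ | $n^2F_t/k$ | $1$ |

For GNN-BS, the objective is the variance plus a term independent of $u$. For GNN-BS.M, it is the upper bound on the effective variance that the proof of (1) uses. We consider the exact effective variance in Theorem 3.

Given an integer $1\le d\le n$, a sequence is **admissible** if $a_j(t)\in[0,1]$ and $\sum_ja_j(t)\le d$. The last column gives $d$ for each setting. Put
$$p=d/n,\qquad L=pT.$$
Uniform sampling costs at most $L$ in total. Our hard sequences in Theorem 1 are $0/1$-valued, so they can be realized in every row. For $d=1$, put all the weight on one neighbor.

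The sequence is fixed before play, and the sampler observes $a_j(t)$ for $j\in S_t$. Define
$$\mathrm{ALG}=\mathbb E\sum_{t=1}^TF_t(u(t)),\qquad \mathrm{OPT}=\inf_{\langle u\rangle=1,\ 0<u\le1/s}\ \sum_{t=1}^TF_t(u),$$
and $R_\varepsilon=\mathrm{ALG}-(1+\varepsilon)\mathrm{OPT}$. The ordinary regret is $R_0$. Removing the constraint $u\le1/s$ from the benchmark only increases $R_\varepsilon$.

## 3 Related Works

Three lines of work are relevant.

First, several samplers apply exponential weights to the gradient of the variance. The factor $3$ originates with Salehi et al. [2]. Liu et al. [1] extend it to multiple plays using EXP3.M [9], a variant of EXP3 [3]. Namkoong et al. [4] compete with distributions near uniform, and Zhao et al. [7] give dynamic regret bounds for a projected update. We use their idea of comparing with a distribution bounded away from zero. We know of no earlier lower bound for the samplers of [1, 2] that holds for every tuning.

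Second, Borsos et al. [5] point out that [2, 4] do not guarantee sublinear regret against the best fixed distribution. Using square-root weights, they obtain $R_0=O(n^{1/3}T^{2/3})$ for $k=1$, $d=n$ and $T\ge n$. Zeng et al. [6] extend the approach to larger samples. Our lower bound separates fixed reward rules from these methods. Our data-dependent step size is designed to imitate their weights.

Third, Zhang et al. [8] observe that (1) allows linear regret and that the gradient reward is numerically unstable. They propose a biased estimator with a different objective, which our results do not cover.

## 4 Samplers with Fixed Reward Rules

A **fixed reward rule** is a deterministic sequence of functions $\rho_t:[0,1]\times(0,\infty)\to[0,\infty)$ such that
$$\rho_t(0,u)=0,\qquad u\mapsto\rho_t(a,u)\text{ is nonincreasing}.$$
It may depend on $n,k,d,T,\varepsilon$, and it includes the step size. The associated sampler starts with $w_j=1$ for all $j$ and repeats the following.

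1. Choose an exploration rate $\eta_t\in[0,1)$ as any function of the past. Set $b=\infty$ for GNN-BS and $b=(1/s-\eta_t)/(1-\eta_t)$ for GNN-BS.M.
2. Find the unique $Z=Z_t$ for which $v_j=\min\{w_j/Z,b\}$ satisfies $\langle v\rangle=1$. Call $j$ *capped* if $v_j=b$.
3. Set $u=(1-\eta_t)v+\eta_t$ and draw $S_t$.
4. For each uncapped $j\in S_t$, multiply $w_j$ by $\exp\big(\rho_t(a_j(t),u_j)/u_j\big)$.

These are the EXP3 and EXP3.M updates of [1] in our normalization. We always have $Z\le\langle w\rangle$, and a capped neighbor has $u_j=1/s$.

**Discussions.** The class contains the gradient reward with any predetermined schedule of step sizes. It also contains clipped rewards $\min\{\lambda_ta/u^2,C_t\}$, smoothed rewards $\lambda_ta/(u+\gamma_t)^2$, and rewards that depend only on $a$.

## 5 Algorithms

Both algorithms below use GNN-BS.M with a constant exploration rate $\eta$. For $k=1$ there is no capping, and the two ways of sampling coincide.

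### 5.1 Constant Step Size

The **gradient sampler** uses $\rho_t(a,u)=\lambda a/u^2$. This is the algorithm of [1], where $\eta=0.4$ and $\lambda$ is proportional to $T^{-1/2}$. The pseudocode and the proof in [1] differ by a factor $n$ in the step size. Our statements cover both choices.

### 5.2 Self-Normalized Step Size

The **self-normalized sampler** replaces $\lambda$ by $\eta/(8Z_t^2)$. Since $Z_t$ depends on the observations, this is not a fixed reward rule.

## 6 Regret Analysis

All proofs are in Appendix A. For $0\le\varepsilon\le2$, let
$$B_\varepsilon=\min\Big\{L,\ \Big(\frac nk\Big)^{1/4}L^{3/4},\ \frac{n}{k\varepsilon^3}\Big\},$$
where the last term is infinite if $\varepsilon=0$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge8k$, $1\le d\le n$, $T\ge1$ and $0\le\varepsilon\le2$. For every GNN-BS or GNN-BS.M sampler with a fixed reward rule, some admissible $0/1$ sequence gives $R_\varepsilon\ge cB_\varepsilon$.*

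Splitting into small and large step sizes is a standard pattern for lower bounds on specific algorithms. The difficulty here is that large rewards can be arbitrarily large and irregular. We handle them by following the ratio of two weights, only at the steps where both probabilities are nearly optimal. We have not optimized $c$, and the value we obtain is very small.

**Theorem 2.** *The gradient sampler satisfies the following on all admissible sequences.*

*(a) If $0<\eta\le1/2$ and $0<\lambda\le\min\{\eta^3,\eta^2/4\}$, then*
$$\mathrm{ALG}\le\Big(1+\frac{2\lambda}{\eta^2}\Big)\Big(\frac{\mathrm{OPT}}{1-\eta+\eta s}+\frac7{s\lambda}\Big).$$

*(b) For $0\le\varepsilon\le2$, some $\eta$ and $\lambda\ge0$, depending only on $s,L,\varepsilon$, give $R_\varepsilon\le CB_\varepsilon$, where $C$ is an absolute constant.*

*(c) Fix $n$, $k$, $0<\eta\le1/2$ and $\gamma>0$, and let $\lambda=\gamma/\sqrt T$. Then $\mathrm{ALG}\le\mathrm{OPT}/(1-\eta+\eta s)+O(\sqrt T)$. No smaller factor holds with an $o(T)$ additive term.*

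Theorems 1 and 2(b) give (2) after setting $d=1$ and multiplying by $n^2/k$. The match has no logarithmic loss, because we replace the usual relative entropy potential by a truncated one.

At $\eta=0.4$, part (c) gives the factor $5/(3+2k/n)$. With the same $\eta$ and $\lambda=0.04$, part (a) replaces (1) by $2.5\cdot\text{optimum}+263\,n^3/k^2$ for every $T$.

The exact effective variance also depends on which neighbors are sampled together. For a distribution $Q$ on $k$-subsets with positive marginals $q_j$, it is
$$\mathbb V_e^t(Q)=\mathbb E_{S\sim Q}\Big\|\sum_{j\in S}\frac{\alpha_j(t)h_j(t)}{q_j}\Big\|^2 .$$
Let $Q^t$ be the distribution that DepRound produces at step $t$. As in [1], its pairing rule does not use the directions of the embeddings.

**Theorem 3.** *Suppose that $\alpha_j=1/n$ and $h_i(t)^\top h_j(t)\ge0$ for all $i,j,t$. With the parameters of Theorem 2(c),*
$$\mathbb E\sum_t\mathbb V_e^t(Q^t)\le\Big(1+\frac1{1-\eta}\Big)\inf_Q\sum_t\mathbb V_e^t(Q)+O(\sqrt T).$$
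*No smaller factor holds for all $n,k$ with an $o(T)$ additive term, even for constant embeddings with nonnegative coordinates. Without the sign condition, no finite factor does.*

At $\eta=0.4$ this factor is $8/3$. The sign condition holds for embeddings produced by a ReLU.

**Theorem 4.** *Let $0<\eta\le1/2$ and $\ell=\ln(1+2T)$. On all admissible sequences, the self-normalized sampler satisfies*
$$\mathrm{ALG}\le(1+\eta\ell)\Big(\frac{\mathrm{OPT}}{(1-\eta)^3}+\frac{4(1+\ell)}{s\eta^2}\Big).$$
*If $sL\ge8$, the choice $\eta=(sL)^{-1/3}$ gives $R_0=O\big((n/k)^{1/3}L^{2/3}\ell^2\big)$.*

For $d=n$ this is, up to logarithms, the rate known from [5, 6]. Its role here is to locate the obstacle. Adapting the step size escapes Theorem 1, while adapting the exploration rate does not.

## 7 Conclusions

For $n\ge8k$, the gradient reward of Liu et al., used with EXP3.M and suitably tuned, is optimal up to an absolute constant among fixed reward rules. Its best worst-case regret grows as $T^{3/4}$, and its best horizon-independent additive term for factor $1+\varepsilon$ grows as $\varepsilon^{-3}$. Better rates require leaving this class, and a step size that responds to the accumulated weights is enough to obtain regret $\tilde O(T^{2/3})$. These results concern adversarial embedding sequences. We do not claim that a particular training procedure generates our examples.

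## Appendix A: Proofs

### A.1 Proof of Theorem 1

Say that $j$ is *hit* at step $t$ if $j\in S_t$ and $a_j(t)\ne0$. Weights never decrease, and $w_j$ changes only when $j$ is hit. For both ways of sampling, conditionally on the past and on $u(t)$,
$$\Pr(j\in S_t)\le su_j,\qquad \Pr(j\in S_t)\ge su_j/2\quad\text{if }u_j\le1.\tag{3}$$
For independent draws, the second bound follows from $1-(1-u_j/n)^k\ge1-e^{-su_j}$.

**Random sequences.** In each case below we specify a set of *active* steps and a vector $\beta\in[0,1]^n$. At an inactive step, $a(t)=0$. At each active step, independently of everything else, choose a uniform $d$-subset and keep each member $j$ with probability $\beta_j^2$. Let $a(t)$ be the indicator of the kept set. The sequence is admissible, and $\mathbb Ea_j(t)=p\beta_j^2$ at active steps.

Put $u^*=\beta/\langle\beta\rangle$. We will always have $u^*\le8\le1/s$. Comparing with $u^*$, as a limit if it has zero coordinates, bounds $\mathbb E\,\mathrm{OPT}$ by $p\langle\beta\rangle^2$ per active step. It suffices to bound the mean of $R_\varepsilon$ over the random sequence, since some realization attains at least the mean.

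Let
$$\sigma=\max\{(sL)^{-1/4},\,2^{13}\varepsilon\}.$$
Then
$$\frac1{s\sigma^3}\le\sigma pT,\qquad \min\Big\{L,\frac1{s\sigma^3}\Big\}\ge2^{-39}B_\varepsilon.\tag{4}$$
We show that $\mathbb ER_\varepsilon\ge2^{-37}\min\{L,1/(s\sigma^3)\}$.

In Cases 1 and 2, $\beta$ is the indicator of $\lceil n/8\rceil$ neighbors, so $\phi=\langle\beta\rangle$ lies in $[1/8,1/4]$.

**Case 1: $\sigma>2^{-9}$.** Activate the first $\min\{T,\lceil1/(8sp)\rceil\}$ steps. A neighbor that has never been hit has minimum weight, so $u_j\le1$. By (3), it is hit in the next step with probability at most $sp$. Before any active step, each neighbor has therefore never been hit with probability at least $7/8$.

The expected cost of an active step is thus at least $7p\phi/8$, while $(1+\varepsilon)p\phi^2\le3p\phi/4$. The difference is at least $p/64$. Hence
$$\mathbb ER_\varepsilon\ge\tfrac1{64}\min\{L,1/(8s)\}\ge2^{-36}\min\{L,1/(s\sigma^3)\}.$$

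From now on assume $\sigma\le2^{-9}$, and put $\Lambda=2^{26}\sigma^3\le1/2$. Call step $t$ *slow* if $\rho_t(1,1/2)\le\Lambda$, and *fast* otherwise. This classification is fixed before play.

**Case 2: at least $T/2$ steps are slow.** Activate $N=\lceil1/(8sp\Lambda)\rceil$ slow steps. This is possible because $N\le1/(4sp\Lambda)\le T/2$ by (4).

As long as $\langle w\rangle\le2$, we have $Z\le2$ and hence $u_j\ge1/2$ for all $j$. By monotonicity of the reward, a hit increases $\ln w_j$ by at most $\Lambda/u_j\le1$. It therefore increases $w_j$ by at most $2w_j\Lambda/u_j$. By (3), the expected increase of $\langle w\rangle$ in an active step is at most $4sp\Lambda$.

Stop the nonnegative, nondecreasing process $\langle w\rangle-1$ when it first exceeds $1$. After $N-1$ active steps its expectation is at most $1/2$. By Markov's inequality, $\langle w\rangle\le2$ holds at the start of each active step with probability at least $1/2$.

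Cauchy–Schwarz gives $\langle\beta/u\rangle\ge\phi^2/\langle\beta u\rangle$. We always have $\langle\beta u\rangle\le1$. When $\langle w\rangle\le2$, we have $\langle\beta u\rangle\le1-(1-\phi)/2\le5/8$. An active step thus costs at least $1.3\,p\phi^2$ in expectation. Since $\varepsilon\le2^{-22}$,
$$\mathbb ER_\varepsilon\ge Np\phi^2/4\ge2^{-11}/(s\Lambda)=2^{-37}/(s\sigma^3).$$

**Case 3: at least $T/2$ steps are fast.** Choose an even integer $N$ with
$$\frac{2^{-7}}{sp\sigma^3}\le N\le\frac{2^{-6}}{sp\sigma^3}.$$
By (4), $N\le T/2$. Divide the fast steps, in time order, into blocks of $N$, and activate the complete blocks. They contain at least $T/4$ steps.

Form $\lfloor n/4\rfloor\ge n/8$ disjoint triples $(i,j,z)$ of neighbors, with
$$\beta_i=1/16,\qquad\beta_j=\sigma,\qquad\beta_z=0.$$
Give all other neighbors $\beta=1$. Then $1/4\le\langle\beta\rangle\le1$, so $u_i^*\in[1/16,1/4]$ and $u_j^*\in[\sigma,4\sigma]$.

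Define the vector $D=(u-u^*)^2/u$. Since $\langle u\rangle=\langle u^*\rangle=1$,
$$p\langle\beta^2/u\rangle-p\langle\beta\rangle^2=p\langle\beta\rangle^2\langle D\rangle.\tag{5}$$
We claim that every triple and every block satisfy
$$\mathbb E\sum_{t\in\text{block}}(D_i+D_j+D_z)\ge N\sigma/32.\tag{6}$$

Suppose that (6) fails. Call a step of the block *good* if
$$\eta_t\le\sigma/4,\qquad u_i\in[u_i^*/2,2u_i^*],\qquad u_j\in[u_j^*/2,2u_j^*].$$
We bound the probabilities of three events.

*Fewer than $N/2$ steps are good.* We have $D_z=u_z\ge\eta_t$. If $u_i$ or $u_j$ is outside its interval, the corresponding coordinate of $D$ is at least half that of $u^*$, and so at least $\sigma/2$. Each step that is not good thus contributes at least $\sigma/4$ to the sum in (6). The expected number of such steps is at most $N/8$. This event therefore has probability at most $1/4$.

*Neighbor $j$ is hit during the block.* Since $u_j\le2u_j^*+D_j$, we have $\mathbb E\sum_{t\in\text{block}}u_j\le9N\sigma$. By (3), this event has probability at most $9sp\sigma^3N<1/4$.

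*There are at least $N/2$ good steps, but $i$ is hit too rarely.* Whether a step is good is determined before its draw. In a good step $u_i\ge1/32$, so by (3) the conditional probability that $i$ is hit is at least $2^{-14}sp$. Consider the first $N/2-1$ good steps, padding with independent trials of this probability if there are fewer. Their number of hits stochastically dominates a binomial variable with mean
$$\nu=(N/2-1)\,2^{-14}sp\ge2^{-23}\sigma^{-3}\ge16.$$
By Chebyshev's inequality, there are fewer than $\nu/2$ hits with probability at most $4/\nu\le1/4$.

With positive probability none of the three events occurs. Fix such an outcome. In a good step $u_i,u_j\le1/2$, so both neighbors are uncapped and
$$\frac{w_i}{w_j}=\frac{u_i-\eta_t}{u_j-\eta_t}\in\Big[\frac{u_i^*}{8u_j^*},\ \frac{8u_i^*}{u_j^*}\Big].$$
Here we used that $u-\eta_t\in[u^*/4,2u^*]$ in both coordinates. Thus $\ln(w_i/w_j)$ differs by at most $\ln64$ between any two good steps.

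On the other hand, each hit of $i$ in a good step increases $\ln w_i$ by
$$\rho_t(1,u_i)/u_i\ge2\rho_t(1,1/2)>2\Lambda.$$
Between the first and the $(N/2)$-th good step, $\ln w_i$ therefore grows by at least $\Lambda\nu\ge8>\ln64$, while $w_j$ does not change. This contradiction proves (6).

Sum (6) over triples and blocks and apply (5). The sampler exceeds the cost of $u^*$ by at least $2^{-12}p\sigma$ per active step on average. The factor $1+\varepsilon$ accounts for at most $\varepsilon p\le2^{-13}p\sigma$ of this. By (4),
$$\mathbb ER_\varepsilon\ge2^{-15}\sigma pT\ge2^{-15}/(s\sigma^3).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Assume the conditions of part (a). Put
$$\kappa=\lambda/\eta^2\le1/4,\qquad r=a/u^2,\qquad x=w/\langle w\rangle,\qquad G=\mathbb E\sum_t\langle r\rangle .$$
Step indices are omitted inside sums. We first prove a potential inequality.

**Lemma 1.** *Let $\theta_j:(0,\infty)\to[0,b]$ be continuous and nondecreasing, with $\frac1n\sum_j\sup\theta_j\le1$. Let $\Psi_j(y)=\int_1^y\theta_j(z)\,dz/z$. Write $\theta(x)$ and $\Psi(x)$ for the vectors with coordinates $\theta_j(x_j)$ and $\Psi_j(x_j)$. Then*
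$$(1-\eta)\,\mathbb E\sum_t\big\langle(\theta(x)-v)\,r\big\rangle\le\frac{1-\eta}{s\lambda}\,\mathbb E\big\langle\Psi(x(T+1))\big\rangle+\kappa G.$$

*Proof.* Let $g_j$ be the increase of $\ln w_j$ in one step, so $0\le g_j\le\lambda/\eta^3\le1$. Let $\Delta\ge0$ be the increase of $\ln\langle w\rangle$. Capped neighbors have $g_j=0$, and uncapped neighbors have $x_j\le v_j$. The inequality $e^g\le1+g+g^2$ gives $\Delta\le\langle v(g+g^2)\rangle$.

The function $z\mapsto\Psi_j(e^z)$ is convex with derivative $\theta_j(e^z)$, and $\ln x_j$ changes by $g_j-\Delta$. The change in $\langle\Psi(x)\rangle$ is therefore at least
$$\langle\theta(x)(g-\Delta)\rangle\ge\langle\theta(x)g\rangle-\Delta\ge\langle(\theta(x)-v)g\rangle-\langle vg^2\rangle.$$
For uncapped $j$, conditionally on the past,
$$\mathbb Eg_j=s\lambda r_j,\qquad(1-\eta)v_j\,\mathbb Eg_j^2\le s\lambda^2a_j^2/u_j^4\le s\lambda\kappa r_j.$$
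For capped $j$, we have $(\theta_j(x_j)-v_j)r_j\le0$, so including these terms preserves the inequality. Take expectations, sum over steps, and use $\Psi_j(x_j(1))=0$. $\square$

**Part (a).** First take $\theta_j\equiv1$. Then $\langle\Psi(x)\rangle=\langle\ln x\rangle\le0$ and $(1-\eta)(1-v)=1-u$. Since $\langle ur\rangle=F_t(u)$, Lemma 1 gives $G-\mathrm{ALG}\le\kappa G$, that is,
$$G\le\mathrm{ALG}/(1-\kappa).\tag{7}$$

Next fix a feasible comparator $u^*$ and put $\tilde u=(1-\eta)u^*+\eta$. Take
$$\theta_j(y)=\min\{u_j^*,\,6y+1\},$$
which is allowed because $u_j^*\le1/s\le b$. We have $\Psi_j(y)\le7y$ for all $y>0$, so $\langle\Psi(x)\rangle\le7$.

We also need $v_j\le e\,x_j$. As $b$ is constant and weights never decrease, $Z$ never decreases. A weight is updated only when it is below $bZ$, and then by a factor of at most $e$. Hence $w_j\le ebZ$ always, which gives $w_j\le eZv_j$ and $\langle w\rangle\le eZ$. It follows that $v_j\le w_j/Z\le e\,x_j$.

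We claim that
$$(1-\eta)(\theta_j(x_j)-v_j)\,r_j\ge\frac{a_j}{u_j}-\frac{a_j}{\tilde u_j}.\tag{8}$$
If $\theta_j(x_j)=u_j^*$, the left side is $(\tilde u_j-u_j)a_j/u_j^2$, and (8) is the convexity of $1/u$. Otherwise $\theta_j(x_j)=6x_j+1\ge2v_j+1$. Since $\eta\le1/2$, the left side is then at least $(1-\eta)(v_j+1)r_j\ge u_jr_j=a_j/u_j$.

Lemma 1, (7) and (8) give
$$\mathrm{ALG}-\sum_tF_t(\tilde u)\le\frac7{s\lambda}+\frac\kappa{1-\kappa}\mathrm{ALG}.$$
Finally, $(1-\kappa)/(1-2\kappa)\le1+2\kappa$ for $\kappa\le1/4$, and $\tilde u\ge(1-\eta+\eta s)u^*$ because $su^*\le1$. Taking the infimum over $u^*$ proves (a).

**Part (b).** If $sL<256$, take $\lambda=0$. Sampling is then uniform, and $R_\varepsilon\le L\le2048B_\varepsilon$.

Otherwise take $\eta=\max\{(sL)^{-1/4},\varepsilon/8\}\le1/4$ and $\lambda=\eta^3$. Part (a) gives $\mathrm{ALG}\le(1+4\eta)\mathrm{OPT}+11/(s\eta^3)$. If $4\eta>\varepsilon$, then $\eta=(sL)^{-1/4}$ and $4\eta\,\mathrm{OPT}\le4\eta L=4/(s\eta^3)$. In either case,
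$$R_\varepsilon\le15/(s\eta^3)\le15\cdot8^3B_\varepsilon.$$

**Part (c).** For large $T$, the upper bound follows from (a) and $\mathrm{OPT}\le T$. For sharpness, let $a_j(t)=1/k$ on $k$ fixed neighbors and $a_j(t)=0$ elsewhere. Then $\mathrm{OPT}=Ts^2/k$. The other neighbors each have $u_j\ge\eta$, so Cauchy–Schwarz gives $F_t(u)\ge s^2/\big(k(1-\eta+\eta s)\big)$ at every step. $\blacksquare$

### A.3 Proof of Theorem 3

Let $\mu_t=\frac1n\sum_jh_j(t)$, $q_{ij}=\Pr(i,j\in S)$ and $a_j=\|h_j\|^2$. Expanding the square gives
$$\mathbb V_e^t(Q)=\frac{F_t(q/s)}k+\frac1{n^2}\sum_{i\ne j}\frac{q_{ij}}{q_iq_j}\,h_i^\top h_j.$$
By the sign condition and Jensen's inequality, every $Q$ satisfies
$$\mathbb V_e^t(Q)\ge\max\{F_t(q/s)/k,\ \|\mu_t\|^2\}.$$
DepRound satisfies $q_{ij}\le q_iq_j$ for $i\ne j$ [10], so
$$\mathbb V_e^t(Q^t)\le F_t(u(t))/k+\|\mu_t\|^2.$$
Summing over $t$ and applying Theorem 2(c) proves the upper bound.

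For sharpness, take $k\ge2$ and $n=k^3$. Partition the first $k^2$ neighbors uniformly at random into $k$ groups of size $k$. At every step, give each member of group $m$ the $m$-th standard basis vector, and give all remaining neighbors the zero vector. Drawing one uniform member of each group yields $n^2\mathbb V_e^t=k^3$. Distributions with all marginals positive approach this value.

The norms do not depend on the partition, so neither does the behavior of the sampler. Two distinct neighbors among the first $k^2$ share a group with probability $1/(k+1)$. Put $f_j=\mathbf 1\{j\in S\}/q_j$. Averaging over the partition, for a fixed $Q^t$, gives
$$n^2\,\mathbb E\,\mathbb V_e^t(Q^t)=\frac1{k+1}\,\mathbb E\Big(\sum_{j\le k^2}f_j\Big)^2+\frac k{k+1}\sum_{j\le k^2}\frac1{q_j}.$$
The expectation on the right is at least $k^4$. Exploration forces $\sum_{j\le k^2}q_j\le k(1-\eta+\eta/k)$, so the last sum is at least $k^3/(1-\eta+\eta/k)$. For every $T$, some partition therefore makes the ratio of cumulative costs at least
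$$\frac k{k+1}\Big(1+\frac1{1-\eta+\eta/k}\Big).$$
This tends to $1+1/(1-\eta)$ as $k\to\infty$.

For the last statement, take $n=4$ and $k=2$, and let the scalar embeddings be a uniformly random arrangement of $(1,1,-1,-1)$, constant in time. Drawing one uniform neighbor of each sign has effective variance zero. The sampler is again independent of the arrangement, and $\mathbb Eh_ih_j=-1/3$ for $i\ne j$. For any sampled pair, averaging over the arrangement gives
$$\mathbb E(f_ih_i+f_jh_j)^2=f_i^2+f_j^2-\tfrac23f_if_j\ge\tfrac23(f_i^2+f_j^2)\ge\tfrac43.$$
Some arrangement therefore gives the sampler a cumulative cost of at least $T/12$. $\blacksquare$

### A.4 Proof of Theorem 4

Put $\lambda_0=\eta/8$ and $W_t=\langle w(t)\rangle$. The increase $g_j$ of $\ln w_j$ equals $\lambda_0a_j/(Z^2u_j^3)$ if $j$ is drawn and uncapped, and is zero otherwise. An uncapped neighbor has $w_j/Z=v_j\le u_j/(1-\eta)$. Hence
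$$w_j^2g_j\le\frac{4\lambda_0}\eta=\frac12,\qquad\mathbb E[w_j^2g_j\mid\text{past}]\le\frac{s\lambda_0a_j}{(1-\eta)^2}.$$
Since $w_j\ge1$, we also have $g_j\le1/2$. The increase of $w_j^2$ is therefore at most
$$w_j^2(2g_j+4g_j^2)\le2w_j^2g_j+2g_j\le2.$$
In particular, $2\sum_tg_j=\ln\big(w_j(T+1)^2\big)\le\ell$.

Let $A_j$ be the expected sum of $a_j(t)$ over the steps at which $j$ is uncapped. Summing the increments gives
$$\mathbb E\,w_j(T+1)^2\le1+\ell+\frac{2s\lambda_0A_j}{(1-\eta)^2}.$$
Fix a feasible $u^*$ and put $\tilde u=(1-\eta)u^*+\eta$. Cauchy–Schwarz gives $\langle w\rangle^2\le\langle w^2/\tilde u\rangle$, so
$$\mathbb EW_{T+1}^2\le\frac{1+\ell}\eta+\frac{2s\lambda_0}{(1-\eta)^2}\langle A/\tilde u\rangle.\tag{9}$$

Let $\mathrm{ALG}'$ be the part of $\mathrm{ALG}$ due to uncapped neighbors. For such a neighbor,
$$s\lambda_0a_j/u_j=Z^2u_j\,\mathbb E[g_j\mid\text{past}],\qquad Z^2u_j\le Zw_j+\eta Z^2.$$
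Using $Z_t\le W_t$ and $\langle wg\rangle\le W_{t+1}-W_t$, we obtain
$$s\lambda_0\,\mathrm{ALG}'\le\mathbb E\sum_t\Big(W_t(W_{t+1}-W_t)+\eta W_{T+1}^2\langle g\rangle\Big)\le\frac{1+\eta\ell}2\,\mathbb EW_{T+1}^2.$$
Together with (9), this gives
$$\mathrm{ALG}'\le(1+\eta\ell)\Big(\frac{\langle A/\tilde u\rangle}{(1-\eta)^2}+\frac{4(1+\ell)}{s\eta^2}\Big).$$

A capped neighbor has $u_j=1/s\ge\tilde u_j$, so it costs no more than it does under $\tilde u$. Adding these terms, using $\tilde u\ge(1-\eta)u^*$, and taking the infimum over $u^*$ proves the first statement. The second follows from $\mathrm{OPT}\le L$ and $\eta L=1/(s\eta^2)=s^{-1/3}L^{2/3}$. $\blacksquare$
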